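\documentclass[10pt]{article}

\usepackage[left=3.5cm,right=3.5cm,top=3.5cm,bottom=3.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{property}[theorem]{Property}
\newtheorem*{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\betapar}{\tilde{\beta}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of consistency for Cox regression\\ weighted by marginal survival}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When hazards are not proportional, an average regression effect can be estimated by weighting the partial likelihood score with a fitted marginal survival curve. Duroux, Chauvel and O'Quigley deduced the consistency of this estimator from a general theorem on weighted scores. Here we give a direct proof. With $d$ covariates, it is enough to apply the ordinary law of large numbers to the score at $2d$ fixed points, since the tangent planes at these points confine the estimator to a small box. No martingale is used, and neither the likelihood nor the score has to be shown to converge uniformly in the regression parameter. The covariates may be unbounded and time dependent, and the marginal curve may be fitted to the same data.
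\end{abstract}

\section{Introduction}

The proportional hazards model of \citet{cox1972} describes the effect of each covariate on survival by a single number. It is often fitted to data for which the effects change with time, so that the hazard of the failure time $T$, given the covariates $Z$, is better written as
\begin{equation}\label{model}
\lambda(t\mid Z)=\lambda_0(t)\exp\{\beta_0(t)'Z(t)\}.
\end{equation}
The partial likelihood estimator then has a limit that varies with the censoring distribution \citep{struthers1986}. For independent censoring, \citet{xu2000} removed this dependence by weighting the score with the Kaplan--Meier curve. \citet{duroux2016} used a parametric estimate of the marginal survival instead. Their main result, Theorem 3.4 of that paper, is that the resulting estimator $\betapar$ converges in probability to the same average effect $\beta^*$.

Our purpose is to see how little is needed to prove this. The original proof checks that the weights converge and leaves the rest to a theorem of \citet{lin1991}. That theorem belongs to the line of work begun by \citet{andersen1982}, in which consistency is reached in three stages. First, a martingale decomposition and Lenglart's inequality give the pointwise limit of the log partial likelihood. Next, a theorem on random concave functions makes the convergence uniform on compact sets. Finally, uniform convergence is transferred to the maximizer. For independent and identically distributed data, laws of large numbers can replace the martingales, as in \citet{tsiatis1981}. The other two stages were given a particularly economical form by \citet{pollard1991} and \citet[Lemmas 1 and 2]{hjort1993}. The passage to uniform convergence remains, and needs either a diagonal subsequence together with Theorem 10.8 of \citet{rockafellar1970}, or a fine subdivision of the parameter set. It is still a key step in recent accounts such as \citet{brunel2025}.

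Below, the first stage is a comparison with one sample mean, and the other two are replaced by the single inequality (\ref{box}). The underlying ideas are classical. In dimension one, the argument reduces to checking the sign of a monotone score on either side of its limiting root; see \citet{huber1964} and \citet[Lemma 5.10]{vaart1998}. Locating an optimum by tangent planes is the idea of the cutting plane method \citep{kelley1960}, and the use of monotonicity to control a multivariate estimating function from its values at fixed points appears in \citet{brown1985} and \citet{ritov1987}. What we add is an explicit choice of $2d$ points which makes the whole proof elementary. None of the results just cited is used in it.

Section \ref{Inference} defines the estimator. Section \ref{Properties} contains the assumptions, the theorem and its proof, and Section \ref{Discussion} comments on the scope of the argument. The Appendix matches our statement with the original one.

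\section{Inference given an estimate of $F(t)$}\label{Inference}

Let $(T_i,C_i,Z_i(\cdot))$, $i=1,\dots,n$, be independent copies of $(T,C,Z(\cdot))$. The covariate process $Z$ takes values in $\R^d$. Given $Z$, the failure time $T$ has hazard (\ref{model}) and is independent of the censoring time $C$, which takes values in $[0,\tau]$. Put $X=\min(T,C)$, $\Delta=I(T\le C)$ and $Y(t)=I(X\ge t)$, with a subscript $i$ for subject $i$. For $\beta\in\R^d$ and $r=0,1,2$, write
\[
S^{(r)}(\beta,t)=\frac1n\sum_{j=1}^nY_j(t)\exp\{\beta'Z_j(t)\}Z_j(t)^{\otimes r},
\qquad
E(\beta,t)=\frac{S^{(1)}(\beta,t)}{S^{(0)}(\beta,t)},
\]
where $z^{\otimes0}=1$, $z^{\otimes1}=z$ and $z^{\otimes2}=zz'$.

The marginal survival function $S=1-F$ of $T$ is the member $S_{\theta_0}$ of a family of continuous survival functions $S_\theta$. It is estimated by $S_n=S_{\hat\theta_n}$, where $\hat\theta_n$ is consistent for $\theta_0$. All that we need from this fit is
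\begin{equation}\label{fit}
S_n(t)\toP S(t)\qquad\text{for each }t\in[0,\tau],
\end{equation}
which holds as soon as $\theta\mapsto S_\theta(t)$ is continuous at $\theta_0$. The estimator $\betapar$ of \citet{duroux2016} is the root of the weighted score
\[
U_n(\beta)=\frac1n\sum_{i=1}^n\Delta_i\,w_n(X_i)\{Z_i(X_i)-E(\beta,X_i)\},
\qquad
w_n(t)=\frac{S_n(t)}{S^{(0)}(0,t)}.
\]
This score is the gradient of
\[
L_n(\beta)=\frac1n\sum_{i=1}^n\Delta_i\,w_n(X_i)\{\beta'Z_i(X_i)-\log S^{(0)}(\beta,X_i)\},
\]
which is defined and analytic on all of $\R^d$ because $Y_i(X_i)=1$. The weights are nonnegative and the logarithm of a sum of exponentials is convex, so $L_n$ is concave. Hence the roots of $U_n$ are the maximizers of $L_n$, and
\begin{equation}\label{tangent}
L_n(x)-L_n(b)\le(x-b)'U_n(b)\qquad\text{for all }x,b\in\R^d.
\end{equation}

\section{Large sample properties of the estimator}\label{Properties}

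We first find the limit of the score at a fixed point, and then use $2d$ such points to locate its root. We write $|\cdot|_1$ and $|\cdot|_\infty$ for the sum and maximum norms of a vector, $\|f\|=\sup_{t\in[0,\tau]}|f(t)|_1$, and $\Ex$ for expectation.

\subsection{Limit of the score}

The assumptions are those which \citet{duroux2016} take from \citet{andersen1982}, less the continuity requirements, which we do not need.
{\itshape
\begin{enumerate}[(A)]
\item (Finite interval) The baseline hazard $\lambda_0$ is integrable over $[0,\tau]$.
\item (Asymptotic stability) For $r=0,1,2$, the process $S^{(r)}$ converges in probability to a function $s^{(r)}$, uniformly on $\B\times[0,\tau]$, where $\B$ is an open set containing $0$ and the values of $\beta_0$.
\item (Boundedness) On $\B\times[0,\tau]$, the functions $s^{(0)}$, $s^{(1)}$, $s^{(2)}$ and $1/s^{(0)}$ are bounded.
\end{enumerate}
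}
Put $e=s^{(1)}/s^{(0)}$, $v=s^{(2)}/s^{(0)}-e^{\otimes2}$ and $w(t)=S(t)/s^{(0)}(0,t)$. These functions are bounded, and
\[
d\mu(t)=w(t)\,s^{(0)}(\beta_0(t),t)\,\lambda_0(t)\,dt
\]
is a finite measure on $[0,\tau]$. For $\beta\in\B$, let
\[
h(\beta)=\int_0^\tau\{e(\beta_0(t),t)-e(\beta,t)\}\,d\mu(t),
\qquad
A(\beta)=\int_0^\tau v(\beta,t)\,d\mu(t).
\]
The average effect $\beta^*\in\B$ is defined by $h(\beta^*)=0$.

Two facts follow from (B). First, $s^{(r)}=\Ex S^{(r)}$ by the law of large numbers. The means are finite because the nonnegative averages $S^{(0)}$ and $\tr S^{(2)}$ would otherwise diverge, and their sum dominates all other entries. Second, $S^{(1)}$ and $S^{(2)}$ are the first two derivatives of $S^{(0)}$ in $\beta$, and these relations pass to the $s^{(r)}$ by uniform convergence, which is almost sure along a subsequence. Thus $e$ has the bounded derivative $v$, and $h$ has derivative $-A$.

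\begin{property}\label{pointwise}
Suppose that (\ref{model}), (\ref{fit}), (A), (B) and (C) hold. Then $U_n(\beta)\toP h(\beta)$ for each fixed $\beta\in\B$.
\end{property}

\begin{proof}
We compare $U_n(\beta)$ with the mean of the independent, identically distributed vectors
\[
\xi_i=\Delta_i\,w(X_i)\{Z_i(X_i)-e(\beta,X_i)\}.
\]
Given $Z$, an observed failure has sub-density $\lambda(t\mid Z)P(X\ge t\mid Z)$. By Fubini's theorem,
\[
\Ex[\Delta\,\phi(X,Z(X))]=\int_0^\tau\Ex\big[Y(t)\exp\{\beta_0(t)'Z(t)\}\,\phi(t,Z(t))\big]\lambda_0(t)\,dt
\]
whenever $\phi\ge0$ or $\Delta\,\phi(X,Z(X))$ is integrable. For $\phi(t,z)=z'z$, the right side is $\int_0^\tau\tr s^{(2)}(\beta_0(t),t)\lambda_0(t)\,dt<\infty$, so $\Delta Z(X)$ and $\xi_1$ are integrable. For $\phi(t,z)=w(t)\{z-e(\beta,t)\}$, we get $\Ex\xi_1=h(\beta)$.

Next we use P\'olya's grid argument. Given $\delta>0$, take $0=t_0<\dots<t_k=\tau$ with $S(t_{j-1})-S(t_j)\le\delta$. Monotonicity gives $\|S_n-S\|\le\delta+\max_j|S_n(t_j)-S(t_j)|$, so $\|S_n-S\|\toP0$ by (\ref{fit}). By (B) and (C), the ratios $w_n$ and $E(\beta,\cdot)$ therefore converge in probability, uniformly in $t$, to the bounded functions $w$ and $e(\beta,\cdot)$. Finally,
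\[
\Big|U_n(\beta)-\frac1n\sum_{i=1}^n\xi_i\Big|_1
\le\|w_n-w\|\,\frac1n\sum_{i=1}^n\Delta_i|Z_i(X_i)|_1+\|w_nE(\beta,\cdot)-w\,e(\beta,\cdot)\|,
\]
and the law of large numbers, applied to the two averages, gives the result.
\end{proof}

\subsection{Consistency}

\begin{theorem}[\citealp{duroux2016}, Theorem 3.4]\label{main}
Suppose that (\ref{model}), (\ref{fit}), (A), (B) and (C) hold, and that $A(\beta^*)$ is positive definite. Then, with probability tending to one, $U_n$ has exactly one root $\betapar$ in $\R^d$, and $\betapar\toP\beta^*$.
\end{theorem}

\begin{proof}
Let $u$ range over the $d$ coordinate vectors and their negatives. For $\varepsilon>0$, put
\[
b_u=\beta^*+\varepsilon A(\beta^*)^{-1}u,\qquad\rho=\max_u|b_u-\beta^*|_\infty .
\]
Since $h(\beta^*)=0$ and $h$ has derivative $-A$, we have $h(b_u)=-\varepsilon u+o(\varepsilon)$. Fix any sufficiently small $\varepsilon$. By Property \ref{pointwise}, with probability tending to one,
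\begin{equation}\label{event}
U_n(b_u)=\varepsilon(-u+\eta_u)\quad\text{with }|\eta_u|_1\le\tfrac12,\quad\text{for all $2d$ vectors }u.
\end{equation}

Suppose that (\ref{event}) holds, and let $x$ belong to the closed, nonempty set
\[
K=\{x\in\R^d:\ L_n(x)\ge\max_uL_n(b_u)\}.
\]
Put $m=|x-\beta^*|_\infty$ and choose $u$ such that $u'(x-\beta^*)=m$. By (\ref{tangent}),
\begin{equation}\label{box}
0\le(x-b_u)'(-u+\eta_u)\le-(m-\rho)+\tfrac12(m+\rho),
\end{equation}
that is, $m\le3\rho$. Thus $K$ is compact, $L_n$ attains its maximum, and every maximizer lies within $3\rho$ of $\beta^*$. If there were two maximizers, $L_n$ would be constant on the segment joining them, hence by analyticity on a whole line, and $K$ would be unbounded. Since $\rho$ is proportional to $\varepsilon$, which can be taken arbitrarily small, the theorem follows.
\end{proof}

The theorem allows the censoring to depend on the covariates. The interpretation of $\beta^*$ given by \citet{xu2000} applies when $C$ is independent of $(T,Z)$. In that case each $s^{(r)}$ contains the factor $P(C\ge t)$, which cancels from $e$, and $w(t)=1/P(C\ge t)$. Hence $d\mu(t)=\Ex[I(T\ge t)\lambda(t\mid Z)]\,dt=dF(t)$, and $\beta^*$ solves
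\begin{equation}\label{average}
\int_0^\tau\{e(\beta_0(t),t)-e(\beta,t)\}\,dF(t)=0,
\end{equation}
an equation in which, for given $\tau$, the law of $C$ no longer appears.

\section{Discussion}\label{Discussion}

The usual proofs control a random function on a whole neighbourhood of $\beta^*$ in order to locate a single point. We control only $2d$ random vectors. The points $b_u$ are chosen so that the corresponding scores are nearly parallel to the coordinate axes, and the half-spaces given by (\ref{tangent}) then form an approximate box. The same inequality gives the existence of the root and rules out distant roots. There is no need for a compact parameter set or for a limit of the observed information.

Avoiding martingales has a further benefit. \citet{duroux2016} introduce the weighted score, and quote the theorem of \citet{lin1991}, for predictable weights. When $\hat\theta_n$ is computed from the sample under study, $w_n(t)$ generally depends on failures after time $t$ and is not predictable. The comparison in Property \ref{pointwise} holds sample by sample, so this case needs no separate treatment.

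Finally, the form of $w_n$ served only to show that it is nonnegative and converges uniformly in probability to a bounded function $w$. The proof applies to any weights with these two properties, with $\mu$, $h$ and $A$ defined from that $w$. In particular, it covers a misspecified marginal model, provided that $S$ is replaced by the continuous limit of the fitted curves.

\section*{Appendix}

We check here that Theorem \ref{main} contains Theorem 3.4 of \citet{duroux2016}. In their notation, our $w_n$ is $nW_p$ and our $U_n$ is $U_{W_p}$. Nothing below is used in Section \ref{Properties}.

\emph{Tacit conventions.} Condition (\ref{fit}) is the pointwise convergence to which the original proof applies Dini's theorem. The functions $s^{(r)}$ are defined only on the neighbourhood $\B$, which we take as usual to be open, so the definition of $\beta^*$ presupposes that $\beta^*\in\B$. We use (B) and (C) only at $\beta=0$, for $\beta$ near $\beta^*$, and along the curve $(\beta_0(t),t)$. It therefore makes no difference if $\B$ is read as a set of functions rather than of vectors.

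\emph{The support.} The original setting takes $[0,\tau]$ to be the support of $T$ as well as of $C$. We do not impose this on $T$. For continuous $F$ it would give $s^{(0)}(0,\tau)=0$, in conflict with (C).

\emph{The limiting equation.} Their equation (6) and their matrix $A_w$ are printed with $dt$ in place of $\lambda_0(t)\,dt$. The factor $\lambda_0$ is present in their equation (7), which is the case $w=1$. It is also needed to obtain their equation (8), which is our (\ref{average}). We have restored it.

\emph{The matrix.} Their $A_w(\beta)$ is printed with $e(\beta_0(t),t)^{\otimes2}$ in place of $e(\beta,t)^{\otimes2}$. Whichever version is intended, they define $\beta^*$ as the \emph{unique} root of $h$, and this alone implies our hypothesis on $A(\beta^*)$.

\begin{lemma}
Under (A), (B) and (C), if $\beta^*$ is the only root of $h$ in $\B$, then $A(\beta^*)$ is positive definite.
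\end{lemma}

\begin{proof}
For $a\ne0$, the number $a'v(\beta^*,t)a$ is the variance of $a'Z(t)$ under the probability with density proportional to $Y(t)\exp\{Z(t)'\beta^*\}$. So $a'A(\beta^*)a\ge0$. If equality holds, then for $\mu$-almost every $t$ the variable $a'Z(t)$ is almost surely constant on $\{X\ge t\}$. For these $t$ and all small $c$, we get $e(\beta^*+ca,t)=e(\beta^*,t)$. Hence $h(\beta^*+ca)=0$, contrary to uniqueness.
\end{proof}

\begin{thebibliography}{16}

\bibitem[Andersen and Gill(1982)]{andersen1982}
Andersen, P.~K. and Gill, R.~D. (1982).
Cox's regression model for counting processes: A large sample study.
\emph{The Annals of Statistics}, 10:1100--1120.

\bibitem[Brown(1985)]{brown1985}
Brown, B.~M. (1985).
Multiparameter linearization theorems.
\emph{Journal of the Royal Statistical Society, Series B}, 47:323--331.

\bibitem[Brunel(2025)]{brunel2025}
Brunel, V.-E. (2025).
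Asymptotics of constrained $M$-estimation under convexity.
arXiv:2511.04612.

\bibitem[Cox(1972)]{cox1972}
Cox, D.~R. (1972).
Regression models and life-tables.
\emph{Journal of the Royal Statistical Society, Series B}, 34:187--220.

\bibitem[Duroux et~al.(2016)Duroux, Chauvel, and O'Quigley]{duroux2016}
Duroux, R., Chauvel, C. and O'Quigley, J. (2016).
Conditional survival given covariates and marginal survival.
arXiv:1610.02508.

\bibitem[Hjort and Pollard(1993)]{hjort1993}
Hjort, N.~L. and Pollard, D. (1993).
Asymptotics for minimisers of convex processes.
Research report, University of Oslo and Yale University. arXiv:1107.3806.

\bibitem[Huber(1964)]{huber1964}
Huber, P.~J. (1964).
Robust estimation of a location parameter.
\emph{The Annals of Mathematical Statistics}, 35:73--101.

\bibitem[Kelley(1960)]{kelley1960}
Kelley, J.~E. (1960).
The cutting-plane method for solving convex programs.
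\emph{Journal of the Society for Industrial and Applied Mathematics}, 8:703--712.

\bibitem[Lin(1991)]{lin1991}
Lin, D.~Y. (1991).
Goodness-of-fit analysis for the Cox regression model based on a class of parameter estimators.
\emph{Journal of the American Statistical Association}, 86:725--728.

\bibitem[Pollard(1991)]{pollard1991}
Pollard, D. (1991).
Asymptotics for least absolute deviation regression estimators.
\emph{Econometric Theory}, 7:186--199.

\bibitem[Ritov(1987)]{ritov1987}
Ritov, Y. (1987).
Tightness of monotone random fields.
\emph{Journal of the Royal Statistical Society, Series B}, 49:331--333.

\bibitem[Rockafellar(1970)]{rockafellar1970}
Rockafellar, R.~T. (1970).
\emph{Convex Analysis}. Princeton University Press.

\bibitem[Struthers and Kalbfleisch(1986)]{struthers1986}
Struthers, C.~A. and Kalbfleisch, J.~D. (1986).
Misspecified proportional hazard models.
\emph{Biometrika}, 73:363--369.

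\bibitem[Tsiatis(1981)]{tsiatis1981}
Tsiatis, A.~A. (1981).
A large sample study of Cox's regression model.
\emph{The Annals of Statistics}, 9:93--108.

\bibitem[van~der Vaart(1998)]{vaart1998}
van~der Vaart, A.~W. (1998).
\emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Xu and O'Quigley(2000)]{xu2000}
Xu, R. and O'Quigley, J. (2000).
Estimating average regression effect under non-proportional hazards.
\emph{Biostatistics}, 1:423--439.

\end{thebibliography}

\end{document}
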